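# Vertex and Directed Conductance Are Quasi-NP-Hard to Approximate within $(\log n)^{1/2-\epsilon}$

Claude

*Autonomous unpublished manuscript*

## Abstract

The vertex conductance of a set is the number of its outside neighbors divided by its size. If a graph with $n$ vertices and maximum degree $d$ has a set with vertex conductance $\phi$, known algorithms find one with vertex conductance $O(\phi\sqrt{\log n})$ or $O(\sqrt{\phi\log d})$. The second bound has the form of the local Cheeger inequality for PageRank. We show that the power of the logarithm is optimal in both bounds.

Unless NP has quasi-polynomial time algorithms, vertex conductance cannot be approximated within $(\log n)^{1/2-\epsilon}$ for any fixed $\epsilon>0$. The same holds for treewidth, balanced vertex separators, and the conductance of weighted directed graphs and hypergraphs. For every sufficiently large fixed $d$, it is NP-hard to distinguish vertex conductance at most $(\log d)^{-1+\epsilon}$ from at least $1/2$. The reduction starts from the constant-factor hardness of uniform sparsest cut, which we quote from two recent preprints. Our results do not cover edge conductance in undirected graphs.

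## 1 Introduction

Most guarantees for graph partitioning contain a logarithm, and it is rarely known whether the logarithm belongs to the problem or to the method. Andersen, Chung, and Lang [2] showed that a sweep over a personalized PageRank vector, started at a suitable vertex in a set with edge conductance $\phi$, finds a set with edge conductance $O(\sqrt{\phi\log m})$, where $m$ is the number of edges. That logarithm can be removed if the output may be somewhat larger than the target set [9, 16]. Arora, Rao, and Vazirani [3] instead removed the square root on $\phi$, obtaining $O(\phi\sqrt{\log n})$.

Both kinds of guarantee have been extended to other cuts. For vertex cuts, Louis, Raghavendra, and Vempala [12] obtained $O(\sqrt{\phi\log d})$. Feige, Hajiaghayi, and Lee [8] obtained $O(\phi\sqrt{\log n})$, and with it an $O(\sqrt{\log n})$-approximation for treewidth. The same ratio is known for directed graphs and hypergraphs [1, 10, 11].

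Lower bounds have been much weaker. The Small Set Expansion Hypothesis, which remains open, rules out constant factors for sparsest cut and treewidth [18, 20], and implies that the bound $\sqrt{\phi\log d}$ is optimal [12]. A recent preprint of OpenAI [15] proves that every constant factor is NP-hard for uniform sparsest cut, and Bonnet [4] transferred this to treewidth and related parameters. We know of no earlier hardness factor that grows with $n$ for the problems considered here.

We determine the exponent for vertex, directed, and hypergraph cuts. We construct graphs in which it is hard to decide between two extremes. In the first, deleting a fraction $\phi$ of the vertices leaves only components with at most $\phi n$ vertices. In the second, the vertex conductance is close to $1$. The parameters can be chosen so that $\phi$ is roughly $1/\log d$ and also roughly $1/\sqrt{\log n}$, so a single family of graphs is nearly tight for both algorithms.

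The construction has two steps.

- We prove a mixing result for powers of a bounded-degree graph. It turns a large constant gap in conductance into a polynomial gap in the growth of small sets. Either some set of density at least $1/D$ has a neighborhood of density at most $D^{-1+\epsilon}$, or every two sets of density $D^{-4}$ are adjacent.

- We take $D$ copies of the resulting graph and attach to each tuple a *pool* of about $\sqrt D\ln D$ further points. Any coordinate of the tuple may be replaced by a neighbor of a pool point. In the first case a pool seldom touches the special neighborhood, and the pools that do touch it form a small separator. In the second case, one pool is enough to move between any two large sets.

Some of the ideas have precedents. Many copies of a rare event are used to make a balanced cut in [18] and [15]. Gaps resembling the one in our first step were derived from the Small Set Expansion Hypothesis by Manurangsi [13], and the underlying problem was studied by Chlamtáč, Dinitz, and Makarychev [5]. Both of our mixing proofs fix one coordinate at a time, in the spirit of Marton's proof of the blowing-up lemma [14] and its algorithmic versions [7]. The gain of $\sqrt D$ is analogous to Talagrand's isoperimetric inequality on the cube [19]. The shared pool and the two greedy arguments are, to our knowledge, new.

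The results also limit local partitioning. Consider a polynomial-time algorithm for vertex cuts that succeeds from even one starting vertex in the target set. It cannot guarantee $\sqrt{\phi}\,(\log d)^b$ with $b<1/2$ unless P = NP. It cannot guarantee $\sqrt\phi\,(\log n)^b$ with $b<1/4$ unless NP has quasi-polynomial time algorithms. Thus the logarithm in the local Cheeger inequality, which can be removed for edge cuts, is necessary for vertex cuts.

Apart from standard facts, our only external ingredient is Proposition 3, which is the theorem of [15] in the form given in [4]. Our separators are incident with many edges, so we obtain no new lower bound for undirected edge conductance.

## 2 Preliminaries

Every finite set carries the uniform measure. We write $\mu(S)$ for the density of a subset and $\mathrm E$ for the mean of a function. The length of a 3CNF formula is denoted by $N\ge 2$. We write QP for the class of problems solvable in deterministic time $\exp((\log N)^{O(1)})$.

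### 2.1 Vertex conductance

Let $G$ be an undirected graph with $n$ vertices. Let $\Gamma(S)$ be the set of vertices outside $S$ that have a neighbor in $S$. We define

$$\Psi(S)=\frac{|\Gamma(S)|}{|S|},\qquad \Psi(G)=\min_{0<|S|\le n/2}\Psi(S).$$

This quantity is also called vertex expansion. A *separation* is a partition $(S,Z,S')$ of the vertices with no edge between $S$ and $S'$. A *balanced separator* is a set whose removal leaves components with at most $2n/3$ vertices.

### 2.2 Directed graphs and hypergraphs

In a weighted directed graph or hypergraph, the volume of a vertex is the total weight of the arcs or hyperedges containing it. Loops and singleton hyperedges are allowed. The conductance is

$$\min_{X}\frac{w(X)}{\min(\mathrm{vol}(X),\mathrm{vol}(\bar X))},$$

where $X$ ranges over nonempty proper sets of vertices. For a directed graph, $w(X)$ is the weight of the arcs leaving $X$. For a hypergraph, it is the weight of the hyperedges meeting both $X$ and $\bar X$.

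### 2.3 Expanders

Constant-degree expanders can be constructed on any number of vertices [6, Lemma 2.1]. Adding loops and taking powers gives the following graphs.

**Proposition 1.** *There is an integer $c_0$ such that, for each nonempty finite set $U$ and each $\zeta\in(0,1/2]$, one can construct in time polynomial in $|U|$ and $1/\zeta$ a regular multigraph $\mathrm{Mix}(U,\zeta)$ on $U$, of degree at most $\zeta^{-c_0}$, with these properties.*

1. *Any two sets of density at least $\zeta$ are joined by an edge, possibly a loop.*
2. *The vertices joined to a set $Q$ have density at least $\mu(Q)/(\zeta^2+\mu(Q))$.*
3. *At least $\frac14\min(|Q|,|U\setminus Q|)$ edges leave any set $Q$.*

These are the standard consequences of having all nontrivial normalized eigenvalues smaller than $\zeta$ in absolute value.

### 2.4 Conditional densities

Let $P$ be a subset of a product set, and fix some of the coordinates. The *conditional density* $f$ of $P$ is the fraction of completions that lie in $P$. We write $f(u)$ for the conditional density after one more coordinate is set to $u$. When $f>0$, the function $a(u)=f(u)/f$ has mean $1$ and is at most $1/f$.

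The *$\zeta$-level* of a function $a$ is the largest number $\alpha$ such that $\{a\ge\alpha\}$ has density at least $\zeta$. Since $\{a>\alpha\}$ then has density less than $\zeta$, we have the following.

**Proposition 2.** *If $0\le a\le M$, $\mathrm E a=1$, and $\alpha$ is the $\zeta$-level of $a$, then $\mathrm E\min(a,\alpha)\ge 1-M\zeta$.*

## 3 A starting instance with bounded degree

We first put the constant-factor hardness of sparsest cut into a convenient form.

**Theorem 1.** *There is an absolute constant $d_1$ with the following property. For each fixed $K\ge1$, there are a constant $\kappa\in(0,1]$ and a polynomial-time reduction from 3CNF formulas to graphs $H$ of maximum degree at most $d_1$, such that:*

1. *If the formula is satisfiable, some set $S$ has $10^{-5}\le\mu(S)\le\frac12$ and $\mu(\Gamma(S))\le\kappa/K$.*
2. *If it is unsatisfiable, every set $S$ has $\mu(\Gamma(S))\ge\kappa\,\mu(S)(1-\mu(S))$.*

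It matters that $\kappa$ is independent of $N$. This comes from the bound on total weight in the result that we quote.

**Proposition 3** (OpenAI [15], as stated by Bonnet [4, Lemma 3])**.** *For each fixed integer $h\ge1$, there are a constant $W$ and a polynomial-time reduction from 3CNF formulas to graphs $J$ with $\nu\ge2$ vertices and nonnegative rational edge weights of total at most $W$, such that:*

1. *If the formula is satisfiable, $J$ has a cut of weight at most $1$ with at least $\nu/40000$ vertices on each side.*
2. *If it is unsatisfiable, the cut around every set $S$ has weight at least $h|S|(\nu-|S|)/\nu^2$.*

To derive Theorem 1, we reweight $J$ so that its degree distribution is close to uniform, and then replace each vertex by an expander, as in [17]. The details are in the Appendix.

## 4 A mixing result for product graphs

We now amplify the gap of Theorem 1. Given a symmetric relation $\approx$ on a set $L$, let $B(A)$ be the set of points related to some point of $A$.

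**Theorem 2.** *Fix $\gamma\in(0,1/4)$. Given a 3CNF formula and a sufficiently large integer $D$, one can construct in time $N^{O(\ln D)}$ a set $L$ and a symmetric reflexive relation $\approx$ on $L$, of degree $\exp(O(\ln^2D))$, such that:*

1. *If the formula is satisfiable, some $A\subseteq L$ has $\mu(A)\ge D^{-1+\gamma}$ and $\mu(B(A))\le D^{-1+2\gamma}$.*
2. *If it is unsatisfiable, then for all $P,Q\subseteq L$ of density at least $D^{-4}$, there are $x\in P$ and $y\in Q$ with $x\approx y$.*

*The implied constants and the lower bound on $D$ depend only on $\gamma$.*

Let $H$ be the graph from Theorem 1, for a large constant $K$ depending on $\gamma$, and let $U$ be its vertex set. Call two vertices *close* if they are equal or adjacent in $H$.

> `Product`$(H,D)$:
>
> 1. Let $t=\lceil K\ln D/\kappa^2\rceil$, $\;r=\lfloor 81\ln D/\kappa\rfloor$, $\;\zeta=1/(8tD^8)$, and $L=U^t$.
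> 2. Set $x\approx y$ if the following hold:
>    (a) $x_i$ and $y_i$ are close for all but at most $r$ values of $i$.
>    (b) For the remaining values of $i$, they are joined in $\mathrm{Mix}(U,\zeta)$.

The analysis of the unsatisfiable case rests on a statement about one coordinate. Either two close vertices preserve a product of densities, or some pair of vertices increases it.

**Lemma 1.** *Suppose that $H$ satisfies item 2 of Theorem 1, and let $a,b\ge0$ be functions on $U$ with mean $1$. Then either $a(u)b(v)\ge1$ for some close $u$ and $v$, or*

$$(\max a)(\max b)\ge1+\kappa/3.$$

A product of densities cannot exceed $1$, so the second alternative is needed only rarely.

**Lemma 2.** *If $H$ satisfies item 2 of Theorem 1, $K\ge12$, and $D\ge4$, then `Product`$(H,D)$ satisfies item 2 of Theorem 2.*

In the satisfiable case, we take $A$ to be the set of tuples with unusually many coordinates in the sparse side of $H$.

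**Lemma 3.** *For each $\gamma\in(0,1/4)$ there is a $K\ge12$ such that, if $H$ satisfies item 1 of Theorem 1 and $D$ is sufficiently large, then `Product`$(H,D)$ satisfies item 1 of Theorem 2.*

The three lemmas and Theorem 2 are proved in the Appendix.

## 5 Small separators using a shared pool

This section contains the main construction.

**Theorem 3.** *For each $\epsilon\in(0,1/2)$ there are constants $c$ and $D_0$ with the following property. Given a 3CNF formula and an integer $D\ge D_0$, one can construct deterministically, in time $N^{cD\ln D}$, a simple graph $G$ with $n\ge2^D$ vertices and maximum degree at most $\exp(D^{1/2+\epsilon})$. Writing $\phi=D^{-1/2+\epsilon}$, we have:*

1. *If the formula is satisfiable, there is a set $Z$ of at most $\phi n$ vertices such that every component of $G-Z$ has at most $\phi n$ vertices.*
2. *If it is unsatisfiable, any two disjoint sets of at least $n/D$ vertices are joined by an edge, and $\Psi(G)\ge1-2/D$.*

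We apply Theorem 2 with $\gamma=\epsilon/3$ and build the following graph. In a vertex $(x,y)$, the second component is the pool.

> `PoolGraph`$(L,\approx,D)$:
>
> 1. Let $T=\lceil7\sqrt D\ln D\rceil$, $\;V=L^D\times L^T$, and $n=|V|$.
> 2. Join distinct vertices $(x,y)$ and $(x',y')$ if there are $j\in[0,T-1]$ and positions $i_1<\dots<i_j$ such that:
>    (a) $x_i=x'_i$ at every other position $i$.
>    (b) $x'_{i_l}\approx y_l$ and $x_{i_l}\approx y'_l$ for $l=1,\dots,j$.
>    (c) $(y_{j+1},\dots,y_T)$ and $(y'_{j+1},\dots,y'_T)$ are joined in $\mathrm{Mix}(L^{T-j},1/(4D^2))$.
> 3. Choose a set $F$ of $\lceil n/\sqrt D\rceil$ vertices, and a map $p:V\to F$ that is at most $2\sqrt D$-to-one. Join each $v\in V$ to every other vertex that is joined to $p(v)$ in $\mathrm{Mix}(F,1/D)$.

The pool is not tied to particular positions, so it can be spent wherever two tuples need to differ. Step 3 only serves to make very small sets expand.

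**Lemma 4.** *If item 1 of Theorem 2 holds and $D$ is sufficiently large, then item 1 of Theorem 3 holds.*

*Proof.* Let $Z$ consist of $F$ and all vertices whose pool contains a point of $B(A)$. Then

$$\mu(Z)\le 2D^{-1/2}+TD^{-1+2\gamma}\le D^{-1/2+3\gamma}=\phi .$$

An edge of $G-Z$ must come from step 2. Neither of its pools meets $B(A)$, so by (b), neither $x_{i_l}$ nor $x'_{i_l}$ lies in $A$. The set $I=\{i:x_i\in A\}$ is therefore constant on each component of $G-Z$.

Since $\approx$ is reflexive, $\mu(A)\le\mu(B(A))\le1/2$. The vertices with a given $I$ thus have density

$$\mu(A)^{|I|}(1-\mu(A))^{D-|I|}\le(1-\mu(A))^D\le\exp(-D^{\gamma})\le\phi.\qquad\square$$

The next lemma is the heart of the reduction.

**Lemma 5.** *If item 2 of Theorem 2 holds and $D\ge100$, then any two disjoint subsets of $V$ of density at least $1/D$ are joined by an edge from step 2.*

We build one vertex in each set, a position at a time. At each position there are two possibilities. The two vertices may be able to agree, at the cost of a factor $1-1/D$ in the product of the conditional densities. If they cannot, then spending one entry of each pool gains a factor $1+1/(2\sqrt D)$. The total loss is bounded, so only $O(\sqrt D\ln D)$ entries are spent. The proofs of Lemma 5 and Theorem 3 are in the Appendix.

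## 6 Limits on global and local partitioning

Choosing $D$ polylogarithmic in $N$ gives the following result.

**Theorem 4.** *Fix $\epsilon\in(0,1/2)$. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no deterministic quasi-polynomial time algorithm approximates any of the following within a factor $(\ln n)^{1/2-\epsilon}$, where $n$ is the number of vertices:*

1. *vertex conductance;*
2. *the minimum size of a balanced separator;*
3. *treewidth, pathwidth, or treedepth;*
4. *the conductance of a weighted directed graph;*
5. *the conductance of a weighted hypergraph.*

The exponent $1/2$ matches the algorithms of [1, 8, 10, 11] for vertex conductance, treewidth, directed conductance, and hypergraph conductance. For balanced separators, the algorithm of [8] relaxes the balance by a constant, and our proof applies to such algorithms too. We do not claim that the exponent is tight for pathwidth or treedepth.

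Choosing $D$ constant gives a polynomial-time reduction.

**Theorem 5.** *For each $\epsilon\in(0,1)$ and every sufficiently large fixed $d$, it is NP-hard to distinguish $\Psi(G)\le(\ln d)^{-1+\epsilon}$ from $\Psi(G)\ge1/2$ in graphs of maximum degree at most $d$.*

Say that an algorithm has *local guarantee* $g$ if it takes a graph, a starting vertex, and a target $\phi$, and satisfies the following condition. For every set $C$ with $|C|\le n/2$ and $\Psi(C)\le\phi$, at least one starting vertex in $C$ makes it return a set $S$ with $|S|\le n/2$ and $\Psi(S)\le g$. This asks much less than the guarantee of `PageRank-Nibble` in [2], since the output need not be small or overlap $C$, and the algorithm may read the entire graph.

**Theorem 6.** *Let $a>0$ and $b\ge0$ be constants, and consider deterministic polynomial-time algorithms.*

1. *If one has local guarantee $O(\phi^a(\ln d)^b)$ with $b<a$, where $d$ is the maximum degree, then $\mathrm P=\mathrm{NP}$.*
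2. *If one has local guarantee $O(\phi^a(\ln n)^b)$ with $b<a/2$, then $\mathrm{NP}\subseteq\mathrm{QP}$.*

For $a=1/2$, both thresholds are attained by global algorithms. The first is attained by [12]. The second is attained by [8], because $\min(1,\phi\sqrt{\ln n})\le\sqrt\phi\,(\ln n)^{1/4}$. Theorems 4 and 6 also hold for randomized algorithms, with the corresponding bounded-error classes in place of P and QP.

## References

[1] A. Agarwal, M. Charikar, K. Makarychev, and Y. Makarychev. $O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems. In *STOC*, 2005.

[2] R. Andersen, F. Chung, and K. Lang. Local graph partitioning using PageRank vectors. In *FOCS*, 2006.

[3] S. Arora, S. Rao, and U. Vazirani. Expander flows, geometric embeddings and graph partitioning. *J. ACM*, 56(2), 2009.

[4] É. Bonnet. Constant-factor hardness of treewidth and related parameters. arXiv:2612.04558, 2026.

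[5] E. Chlamtáč, M. Dinitz, and Y. Makarychev. Minimizing the union: tight approximations for small set bipartite vertex expansion. In *SODA*, 2017.

[6] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 54(3), 2007.

[7] O. Etesami, S. Mahloujifar, and M. Mahmoody. Computational concentration of measure: optimal bounds, reductions, and more. In *SODA*, 2020.

[8] U. Feige, M. Hajiaghayi, and J. R. Lee. Improved approximation algorithms for minimum weight vertex separators. *SIAM J. Comput.*, 38(2), 2008.

[9] T. C. Kwok and L. C. Lau. Finding small sparse cuts locally by random walk. arXiv:1204.4666, 2012.

[10] L. C. Lau, K. C. Tung, and R. Wang. Fast algorithms for directed graph partitioning using flows and reweighted eigenvalues. In *SODA*, 2024.

[11] A. Louis and Y. Makarychev. Approximation algorithms for hypergraph small set expansion and small set vertex expansion. arXiv:1404.4575, 2014.

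[12] A. Louis, P. Raghavendra, and S. Vempala. The complexity of approximating vertex expansion. In *FOCS*, 2013.

[13] P. Manurangsi. Inapproximability of maximum edge biclique, maximum balanced biclique and minimum $k$-cut from the Small Set Expansion Hypothesis. In *ICALP*, 2017.

[14] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory*, 32(3), 1986.

[15] OpenAI. Constant-factor hardness of uniform sparsest cut. Preprint, github.com/openai/math, September 2026.

[16] S. Oveis Gharan and L. Trevisan. Approximating the expansion profile and almost optimal local graph clustering. In *FOCS*, 2012.

[17] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.*, 43(3), 1991.

[18] P. Raghavendra, D. Steurer, and M. Tulsiani. Reductions between expansion problems. In *CCC*, 2012.

[19] M. Talagrand. Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. *Geom. Funct. Anal.*, 3(3), 1993.

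[20] Y. Wu, P. Austrin, T. Pitassi, and D. Liu. Inapproximability of treewidth and related problems. *J. Artif. Intell. Res.*, 49, 2014.

## 7 Appendix

**Proof of Theorem 1.** Let $d_1=4\cdot2^{c_0}+1$, and apply Proposition 3 with $h=\lceil4d_1K\rceil$. Put $W'=\lceil W\rceil+1$. Replace each edge of $J$ of weight $w$ by $\lceil\nu^2w\rceil$ parallel edges, and add loops until there are exactly $m=W'\nu^2$ edges. Call this multigraph $M$.

In the satisfiable case, the promised cut has at most $2\nu^2$ edges in $M$. In the unsatisfiable case, at least $h|S|(\nu-|S|)$ edges of $M$ leave each set $S$.

Let $u$ be the uniform distribution on the vertices, and let $\sigma$ be the distribution of a random end of a random edge of $M$. Draw a pair of vertices as follows.

- With probability $1/(2h)$, take a random edge of $M$.
- With probability $1/(2hW')$, take one vertex from $\sigma$ and, independently, one from $u$.
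- Otherwise, take a loop at a vertex drawn from $u$.

All the resulting probabilities are multiples of $1/(4hW'\nu m)$. The pair is therefore a uniformly random edge of a multigraph $M'$ of polynomial size. A random end of this edge has distribution $\pi=\tau\sigma+(1-\tau)u$, where $\tau\le1/h$.

In the satisfiable case, the promised cut contains at most a fraction

$$\frac1{2h}\cdot\frac2{W'}+\frac1{2hW'}=\frac3{2hW'}$$

of the edges of $M'$. Each side has $\pi$-measure at least $(1-1/h)/40000\ge10^{-5}$.

In the unsatisfiable case, the fraction of the edges of $M'$ leaving a set $S$ is at least

$$\frac1{2W'}\Big(u(S)(1-u(S))+\frac{|\sigma(S)-u(S)|}{h}\Big)\ \ge\ \frac{\pi(S)(1-\pi(S))}{2W'}. \tag{1}$$

Here we used $|\pi(S)-u(S)|\le|\sigma(S)-u(S)|/h$ and the fact that $z(1-z)$ is $1$-Lipschitz on $[0,1]$.

Let $U$ be the set of edge ends of $M'$. The ends at a given vertex form a *cloud*. To obtain $H$, join the two ends of each edge, and place four copies of $\mathrm{Mix}(\cdot,1/2)$ on each cloud. Degrees are at most $d_1$, counting multiplicities. The density of a union of clouds equals the $\pi$-measure of the corresponding vertices. Set $\kappa=1/(5d_1W')$.

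In the satisfiable case, let $S$ be the union of the clouds on the side with smaller $\pi$-measure. Each cut edge of $M'$ contributes one vertex to $\Gamma(S)$, so $\mu(\Gamma(S))\le3/(4hW')\le\kappa/K$.

In the unsatisfiable case, let $S\subseteq U$. Suppose that $e_1$ cloud edges and $e_2$ other edges leave $S$, and put $e=e_1+e_2$. Round $S$ to a union of clouds $S^*$ by taking the majority in each cloud. By item 3 of Proposition 1, this moves at most $e_1$ vertices. Hence $S^*$ cuts at most $e$ of the $|U|/2$ edges of $M'$. By (1),

$$\mu(S)(1-\mu(S))\le\mu(S^*)(1-\mu(S^*))+\frac e{|U|}\le\frac{(4W'+1)e}{|U|}\le\frac{5W'e}{|U|}.$$

Since $|\Gamma(S)|\ge e/d_1$, item 2 follows. $\square$

**Proof of Lemma 1.** Put $\lambda=\kappa/3$, and suppose that neither alternative holds. Both maxima are at least $1$, so $a<1+\lambda$ and $b<1+\lambda$ everywhere. Let $a^+(v)$ be the maximum of $a$ over the vertices close to $v$, and let $z=a^+-1$. Then $z<\lambda$ and $b(1+z)<1$ everywhere.

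Where $z\ge0$, we have $b<1/(1+z)\le1-z+\lambda z$. Where $z<0$, we have $b-1<b|z|\le(1+\lambda)|z|$. In both cases $b-1<-z+\lambda|z|$. Taking means gives

$$\mathrm Ez<\lambda\,\mathrm E|z|. \tag{2}$$

Now let $S_s=\{a>s\}$, so that $\{a^+>s\}=S_s\cup\Gamma(S_s)$. For independent uniform vertices $u$ and $u'$,

$$\begin{aligned}
\mathrm Ez&=\int_0^\infty\mu(\Gamma(S_s))\,ds\ \ge\ \kappa\int_0^\infty\mu(S_s)(1-\mu(S_s))\,ds\\
&=\frac\kappa2\,\mathrm E|a(u)-a(u')|\ \ge\ \frac\kappa2\,\mathrm E|a-1|.
\end{aligned}$$

Since $a^+\ge a$, it follows that

$$\mathrm E|z|\le\mathrm E|a-1|+\mathrm Ez\le\Big(\frac2\kappa+1\Big)\mathrm Ez\le\frac{\mathrm Ez}{\lambda}.$$

This contradicts (2). $\square$

**Proof of Lemma 2.** Put $\lambda=\kappa/3$, and note that $1/t\le\lambda/4$. Let $P$ and $Q$ have density at least $D^{-4}$. We choose $(x_i,y_i)$ for $i=1,\dots,t$ in turn, writing $f$ and $g$ for the conditional densities of $P$ and $Q$. After $i$ rounds, of which $j$ used an edge of $\mathrm{Mix}(U,\zeta)$, we maintain

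$$fg\ge D^{-8}\,(1-1/t)^i\,(1+\lambda/2)^j. \tag{3}$$

Since $(1-1/t)^t\ge1/4$ and $f,g\le1$, this implies $f,g\ge1/(4D^8)$.

For the next round, let $a(u)=f(u)/f$ and $b(v)=g(v)/g$, with $\zeta$-levels $\alpha$ and $\beta$. By Proposition 2, the functions $\tilde a=\min(a,\alpha)$ and $\tilde b=\min(b,\beta)$ have means at least $1-1/(2t)$. Apply Lemma 1 to $\tilde a/\mathrm E\tilde a$ and $\tilde b/\mathrm E\tilde b$.

In the first alternative, there are close $u$ and $v$ with $a(u)b(v)\ge1-1/t$, and we choose them.

In the second alternative,

$$\alpha\beta\ge(1+\lambda)(1-1/t)\ge1+\lambda/2.$$

The sets $\{a\ge\alpha\}$ and $\{b\ge\beta\}$ have density at least $\zeta$, so they are joined by an edge of $\mathrm{Mix}(U,\zeta)$. We choose its ends and increase $j$. In both cases (3) is preserved.

After $t$ rounds, $f$ and $g$ are positive, so $x\in P$ and $y\in Q$. Also $(1+\lambda/2)^j\le4D^8$. Using $\ln(1+\lambda/2)\ge\lambda/3$, we get

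$$j\le\frac{9\ln(4D^8)}{\kappa}\le\frac{81\ln D}{\kappa}.$$

Thus $j\le r$, and $x\approx y$. $\square$

**Proof of Lemma 3.** Let $S$ be the set from item 1 of Theorem 1, and put

$$q=\mu(S),\qquad\theta=\frac{\kappa}{\sqrt K},\qquad q'=q+\frac\kappa K,\qquad s=\theta\sqrt{2q(1-q)(1-3\gamma/2)}.$$

Let $k=\lceil(q+s)t\rceil$, and let $A$ be the set of tuples with at least $k$ coordinates in $S$. Every tuple in $B(A)$ has at least $k-r$ coordinates in $S\cup\Gamma(S)$, a set of density at most $q'$.

The definitions give

$$\theta\le\frac1{\sqrt K},\qquad \frac1t\le\theta^2,\qquad \frac rt\le\frac{81\,\theta}{\sqrt K},\qquad q'-q=\frac{\theta}{\sqrt K}.$$

As $K\to\infty$, both $k/t-q$ and $(k-r)/t-q'$ are therefore $(1+o(1))s$. This is uniform over $q\in[10^{-5},1/2]$, $\kappa\in(0,1]$, and $D\ge3$.

Let $\mathrm{KL}(z\,\|\,w)$ be the binary relative entropy. As a function of $z$, it vanishes together with its derivative at $w$, and its second derivative is $1/(z(1-z))$. By Taylor's theorem, both $\mathrm{KL}(k/t\,\|\,q)$ and $\mathrm{KL}((k-r)/t\,\|\,q')$ equal

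$$(1+o(1))\frac{s^2}{2q(1-q)}=(1+o(1))(1-3\gamma/2)\,\theta^2.$$

Fix $K\ge12$ so large that $(k-r)/t>q'$ and both relative entropies lie between $(1-2\gamma)\theta^2$ and $(1-5\gamma/4)\theta^2$. Note that $\ln D\le t\theta^2\le\ln D+1$.

The Chernoff bound gives

$$\mu(B(A))\le\exp\big(-t\,\mathrm{KL}((k-r)/t\,\|\,q')\big)\le D^{-1+2\gamma}.$$

The standard lower bound on a binomial probability gives

$$\mu(A)\ge\frac{\exp(-t\,\mathrm{KL}(k/t\,\|\,q))}{t+1}\ge\frac{D^{-1+5\gamma/4}}{e\,(t+1)}.$$

Since $t=O(\ln D)$, the last expression is at least $D^{-1+\gamma}$ for large $D$. $\square$

**Proof of Theorem 2.** Take $K$ from Lemma 3. The relation defined by `Product` is symmetric and reflexive. We have $|L|=|U|^t=N^{O(\ln D)}$, and the degree is at most

$$(d_1+1+\zeta^{-c_0})^t=\exp(O(\ln^2D)).$$

The two cases follow from Lemmas 3 and 2. $\square$

**Proof of Lemma 5.** Let $P,Q\subseteq V$ be the two sets, and put $\lambda=1/\sqrt D$. We construct $(x,y)\in P$ and $(x',y')\in Q$ in $D$ rounds.

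After round $i$, the first $i$ entries of $x$ and $x'$ have been fixed, together with the first $j$ entries of $y$ and $y'$, for some $j$. Writing $f$ and $g$ for the conditional densities of $P$ and $Q$, we maintain

$$fg\ge D^{-2}\,(1-1/D)^i\,(1+\lambda/2)^j. \tag{4}$$

This implies that $f,g\ge1/(4D^2)$, and that

$$j\le3\sqrt D\,\ln(4D^2)<T. \tag{5}$$

In particular, an unused pool entry is always available.

For the next round, let $a(u)=f(u)/f$ and $b(u)=g(u)/g$, where $u\in L$ is the value of the next entry of $x$ or $x'$, respectively. Let $\alpha$ and $\beta$ be the $3D^{-4}$-levels of $a$ and $b$. Put $\tilde a=\min(a,\alpha)$, $\tilde b=\min(b,\beta)$, and $\rho=12/D^2$. By Proposition 2,

$$\alpha\ge\mathrm E\tilde a\ge1-\rho,\qquad\beta\ge\mathrm E\tilde b\ge1-\rho.$$

*Case 1: $\alpha\beta\le1+\lambda$.* Let $s=\sqrt{\alpha\beta}$, so that $1-\rho\le s\le1+\lambda/2$. Since $(\alpha-\tilde a)(\beta-\tilde b)\ge0$ everywhere,

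$$\begin{aligned}
\mathrm E[ab]\ \ge\ \mathrm E[\tilde a\tilde b]
&\ge(1-\rho)(\alpha+\beta)-\alpha\beta\\
&\ge2(1-\rho)s-s^2\\
&=(1-\rho)^2-(s-1+\rho)^2\\
&\ge1-2\rho-(\lambda/2+\rho)^2\\
&\ge1-1/D.
\end{aligned}$$

The last step uses $D\ge100$. Choose $u$ with $a(u)b(u)\ge1-1/D$, and give this value to the next entries of both $x$ and $x'$. No pool entry is used, and (4) is preserved.

*Case 2: $\alpha\beta>1+\lambda$.* Let $X=\{a\ge\alpha\}$ and $X'=\{b\ge\beta\}$. Both sets have density at least $3D^{-4}$.

For $u\in X$, let $f(u,v)$ be the conditional density of $P$ when the next entry of $x$ is $u$ and $y_{j+1}=v$. Call $v$ *good for $u$* if $f(u,v)\ge(1-\lambda/8)f(u)$. The mean of $f(u,v)$ over $v$ is $f(u)$, and $f(u,v)\le1$. The points that are good for $u$ therefore have density at least

$$\frac{\lambda f(u)}8\ge\frac{\lambda\alpha f}{8}\ge\frac{\lambda}{64D^2}\ge D^{-4}.$$

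By item 2 of Theorem 2, the points of $L$ that are related to none of them have density less than $D^{-4}$. So for each $u\in X$, more than two thirds of the points $u'\in X'$ are related to a point that is good for $u$.

Define good points for $u'\in X'$ in the same way, using $g$. For each $u'\in X'$, more than two thirds of the points $u\in X$ are related to a point that is good for $u'$.

By a union bound over $X\times X'$, there are $u\in X$, $u'\in X'$, and $v,v'\in L$ such that

- $v$ is good for $u$, and $u'\approx v$;
- $v'$ is good for $u'$, and $u\approx v'$.

Give the values $u$ and $u'$ to the next entries of $x$ and $x'$. Set $y_{j+1}=v$ and $y'_{j+1}=v'$, record the current position as $i_{j+1}$, and increase $j$. The product $fg$ is multiplied by at least

$$\alpha\beta(1-\lambda/8)^2\ge(1+\lambda)(1-\lambda/4)\ge1+\lambda/2,$$

so (4) is preserved.

After $D$ rounds, conditions (a) and (b) of step 2 hold, and $j<T$ by (5). The completions of $y$ that give a vertex of $P$ form a subset of $L^{T-j}$ of density $f\ge1/(4D^2)$. The same is true for $y'$ and $Q$. By item 1 of Proposition 1, some pair of completions satisfies (c). The resulting vertices are distinct because $P$ and $Q$ are disjoint, so they are adjacent. $\square$

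**Proof of Theorem 3.** We have $2^D\le n=|L|^{D+T}\le N^{O(D\ln D)}$, and the graph can be constructed in time polynomial in $n$.

Let $\Delta$ be the degree of $\approx$. A neighbor of $(x,y)$ from step 2 is determined by the positions $i_l$, a point $x'_{i_l}\approx y_l$ and a point $y'_l\approx x_{i_l}$ for each $l$, and one expander edge. Step 3 adds at most $(2\sqrt D+1)D^{c_0}$ neighbors to any vertex. The maximum degree is therefore at most

$$(D+1)^T\Delta^{2T}(4D^2)^{c_0}+(2\sqrt D+1)D^{c_0}=\exp\big(O(\sqrt D\ln^3D)\big).$$

This is at most $\exp(D^{1/2+\epsilon})$ for large $D$.

Item 1 is Lemma 4, and the first assertion of item 2 is Lemma 5. It remains to bound $\Psi(S)$ in the unsatisfiable case, for $0<|S|\le n/2$.

If $|S|\ge n/D$, then by Lemma 5 fewer than $n/D$ vertices lie outside $S\cup\Gamma(S)$. Hence

$$|\Gamma(S)|\ge n(1-1/D)-|S|\ge(1-2/D)|S|.$$

If $|S|<n/D$, we use step 3. We have $|p(S)|\ge|S|/(2\sqrt D)$. By item 2 of Proposition 1, the number of vertices joined to $p(S)$ in $\mathrm{Mix}(F,1/D)$ is at least

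$$\min\Big(\frac{D^2|p(S)|}2,\ \frac{|F|}2\Big)\ge2|S|.$$

All of them lie in $S\cup\Gamma(S)$, so $|\Gamma(S)|\ge|S|$. $\square$

**Proof of Theorem 4.** Apply Theorem 3 with $\delta=\epsilon/4$ in place of $\epsilon$, and with $D=\lceil(\ln N)^{1/\delta}\rceil$. We may assume that $N$ is large. The reduction runs in quasi-polynomial time, and

$$\ln n\le cD\ln D\ln N\le D^{1+2\delta}.$$

Consequently,

$$\phi=D^{-1/2+\delta}\le(\ln n)^{-1/2+\epsilon/2}. \tag{6}$$

For each problem we exhibit a gap of $\Omega(1/\phi)$ on an instance with between $n$ and $n^2$ vertices. By (6), this proves the theorem.

We first record two facts. In the satisfiable case, add components of $G-Z$ to a set $S$ until $|S|\ge n/3$. Since $\phi\le1/6$, this gives a separation with

$$|Z|\le\phi n,\qquad n/3\le|S|\le n/2,\qquad|S'|\ge n/3. \tag{7}$$

In the unsatisfiable case $\Psi(G)\ge1/2$, so every separation satisfies

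$$\min(|S|,|S'|)\le2|Z|. \tag{8}$$

*Vertex conductance.* By (7), $\Psi(G)\le3\phi$ in the satisfiable case. In the unsatisfiable case, $\Psi(G)\ge1/2$.

*Balanced separators.* In the satisfiable case, $Z$ is a balanced separator of size at most $\phi n$.

In the unsatisfiable case, fix $\beta\in(0,1/2]$. Suppose that $|Z|\le\beta n/4$ and that all components of $G-Z$ have at most $(1-\beta)n$ vertices. Let $S$ be a component with at least $\beta n/4$ vertices, if there is one. Otherwise, let $S$ be a union of components with between $\beta n/4$ and $\beta n/2$ vertices.

In either case, at least $\beta n/4$ vertices lie outside $S\cup Z$, and none is adjacent to $S$. For $D\ge4/\beta$, this contradicts Theorem 3. Thus every separator with constant balance has $\Omega(n)$ vertices.

*Width parameters.* Treewidth is at most pathwidth, which is less than treedepth. In the satisfiable case, the treedepth is at most $|Z|$ plus the size of the largest component of $G-Z$, and hence at most $2\phi n$.

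Every tree decomposition has a bag whose removal leaves components with at most $n/2$ vertices. In the unsatisfiable case, the preceding argument with $\beta=1/2$ shows that this bag has more than $n/8$ vertices.

*Directed conductance.* Replace each vertex $v$ by two vertices $v^-$ and $v^+$, with an arc $v^-\to v^+$ of weight $1$. Add an arc $u^+\to v^-$ of weight $n$ whenever $u$ and $v$ are equal or adjacent. Add loops so that all $2n$ vertices have the same volume $\Lambda$.

Given (7), let $X$ contain both copies of each vertex of $S$, and $v^-$ for each $v\in Z$. The arcs leaving $X$ have weight $|Z|$, and both sides have at least $2n/3$ vertices. The conductance is thus at most $3\phi/(2\Lambda)$.

In the unsatisfiable case, let $X$ be any nonempty proper set. If an arc of weight $n$ leaves $X$, its ratio is at least $1/\Lambda$. Otherwise, the sets

$$S=\{v:v^+\in X\},\qquad Z=\{v:v^-\in X,\ v^+\notin X\},\qquad S'=\{v:v^-\notin X\}$$

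form a separation. We have $w(X)=|Z|$, $\;|X|=2|S|+|Z|$, and $|\bar X|=2|S'|+|Z|$. By (8), the ratio is at least $1/(5\Lambda)$.

*Hypergraph conductance.* Create a node for each vertex and each edge of $G$. For each vertex $v$, add a hyperedge $h_v$ of weight $1$, consisting of $v$ and the edges at $v$. Also add a singleton $\{v\}$ of weight $\Lambda-1$, where $\Lambda=n^2$. Each vertex node has volume $\Lambda$, and the edge nodes together have volume at most $\Lambda$.

Given (7), let $X$ consist of $S$ and the edges meeting $S$. Only hyperedges $h_v$ with $v\in Z$ can be cut, so the conductance is at most $3\phi/\Lambda$.

In the unsatisfiable case, let $X$ be any nonempty proper set of nodes. Place $v$ in $S$, $Z$, or $S'$ according to whether $h_v$ lies inside $X$, is cut, or lies outside $X$. This is a separation with $w(X)=|Z|$. We have $Z\ne\emptyset$, since otherwise (8) would force $X$ or $\bar X$ to be empty. By (8) again,

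$$\min(\mathrm{vol}(X),\mathrm{vol}(\bar X))\le\Lambda\big(\min(|S|,|S'|)+|Z|+1\big)\le4\Lambda|Z|.$$

The conductance is therefore at least $1/(4\Lambda)$. $\square$

**Proof of Theorem 5.** Apply Theorem 3 with $\delta=\epsilon/5$ in place of $\epsilon$, and with $D=\lfloor(\ln d)^{2/(1+2\delta)}\rfloor$. Since $D$ is constant, the reduction takes polynomial time, and the maximum degree is at most $d$.

In the satisfiable case, the argument for (7) gives

$$\Psi(G)\le3D^{-1/2+\delta}=O\big((\ln d)^{-1+4\delta}\big),$$

which is at most $(\ln d)^{-1+\epsilon}$ for large $d$. In the unsatisfiable case, $\Psi(G)\ge1-2/D\ge1/2$. $\square$

**Proof of Theorem 6.** For item 1, choose $\epsilon\in(0,1)$ with $a(1-\epsilon)>b$, and take an instance from Theorem 5. Run the algorithm from every vertex, with a rational target between $(\ln d)^{-1+\epsilon}$ and twice that value.

In the satisfiable case, some run returns a set with $|S|\le n/2$ and

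$$\Psi(S)=O\big((\ln d)^{b-a(1-\epsilon)}\big),$$

which is less than $1/2$ for large $d$. In the unsatisfiable case no such set exists. Computing $\Psi$ for each output therefore decides the formula.

For item 2, choose $\epsilon\in(0,1/2)$ with $a(1-\epsilon)/2>b$, and use the graph from the proof of Theorem 4. By (6) and (7), the same procedure, with a target of order $(\ln n)^{-(1-\epsilon)/2}$, finds a set with $\Psi(S)=o(1)$ exactly when the formula is satisfiable. It runs in quasi-polynomial time. $\square$
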